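\documentclass[12pt,twoside]{article}
\date{}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{\quad Theorem}[section]
\newtheorem{Corollary}[Theorem]{\quad Corollary}
\newtheorem{Lemma}[Theorem]{\quad Lemma}
\newtheorem{Remark}[Theorem]{\quad Remark}

\begin{document}

\centerline{\Large{\bf Optimal Sequential Tests with Control Variables:}}
\centerline{}
\centerline{\Large{\bf the Worst-Case Loss under the Alternative}}
\centerline{}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Suppose that a simple hypothesis is tested sequentially against a
simple alternative, and that a control is chosen before each
observation. Under every control, the two distributions of the
observation are assumed to be mutually absolutely continuous.
Novikov (2008) characterized the procedures minimizing the average
sample number under the null hypothesis, given the error
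probabilities $\alpha$ and $\beta$.

We find how far the average sample number of such a procedure under
the alternative can exceed the least possible one. As
$\alpha,\beta\to0$, the largest ratio over all models is asymptotic to
$$
\log(1/\alpha)\log(1/\beta)+\tfrac12\log^2(1/\alpha).
$$
The upper bound is non-asymptotic and needs no moment conditions. It
is matched by explicit models, depending on $\alpha$ and $\beta$, with
finitely many controls and three-valued observations. We also find
the sharp asymptotics when the average sample number under the
alternative enters the criterion with a weight that tends to zero at
an arbitrary rate.
\end{abstract}

\section{\normalsize Introduction. Statement of the Problem.}

Let an observation $Y$ taken under a control $x$ have density
$f_0(y|x)$ if the hypothesis $H_0$ is true and $f_1(y|x)$ if $H_1$ is
true. Both densities are jointly measurable, and the set of controls
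may be infinite. We suppose throughout that the two distributions are
mutually absolutely continuous for every $x$, and different for some
$x$. Such a family will be called a {\em model}. Let
$\Lambda_x=f_1(Y|x)/f_0(Y|x)$.

A {\em procedure} $\delta$ consists of controls $X_1,X_2,\dots$, a
stopping time $\tau\ge0$ and a terminal decision $d\in\{0,1\}$, where
$d=1$ means that $H_0$ is rejected. Each choice may depend on the
observations already made and on an auxiliary uniform random variable.
Given the past, $Y_n$ has density $f_i(\cdot|X_n)$ under $H_i$. We write
$$
\alpha(\delta)=P_0(\tau<\infty,\,d=1),\quad
\beta(\delta)=P_1(\tau<\infty,\,d=0),\quad N_i(\delta)=E_i\tau,
$$
and denote by $Z_n=\prod_{k\le n}f_1(Y_k|X_k)/f_0(Y_k|X_k)$ the
likelihood ratio, with $Z_0=1$.

Let $\Delta(\alpha,\beta)$ be the class of procedures with
$\alpha(\delta)\le\alpha$ and $\beta(\delta)\le\beta$. The prescribed
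levels will always satisfy $0<\alpha,\beta\le1/3$. For a weight
$w\ge0$, call a procedure {\em $w$-optimal} if it minimizes
\begin{equation}\label{crit}
N_0(\delta)+wN_1(\delta)
\end{equation}
over $\Delta(\alpha,\beta)$, where $0\cdot\infty=0$. Finally, let
$$
N_1^*=\inf_{\delta\in\Delta(\alpha,\beta)}N_1(\delta).
$$

With a single control, the Wald--Wolfowitz theorem \cite{WW} says
that a sequential probability ratio test minimizes $N_0$ and $N_1$ at
once. Novikov \cite{Nov} described the procedures minimizing $N_0$
when there are several controls. He could not exclude that they
continue indefinitely under $H_1$, and suggested a positive weight $w$
as a remedy \cite[Remarks 6.2 and 6.3]{Nov}. We ask how much of the
Wald--Wolfowitz optimality under $H_1$ can be added to his theorem,
and how large the weight has to be. The quantity to be found is
$$
W(\alpha,\beta,w)=\sup\frac{N_1(\delta)}{N_1^*},
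$$
the supremum being over all models and all $w$-optimal procedures in
them.

To state the answer, put
$$
a=\log\frac1\beta,\qquad b=\log\frac1\alpha,\qquad
c=\min\Big\{b,\ \log^+\frac1{wa}\Big\}
$$
(so that $c=b$ when $w=0$), and
\begin{equation}\label{Phi}
\Phi=\begin{cases}
a(1+c)+c^2/2,&\mbox{if } wa<1,\\
1/w,&\mbox{if } wa\ge1.
\end{cases}
\end{equation}
We prove that $W/\Phi\to1$ as $\alpha,\beta,w\to0$, with no
restriction on the relative rates. In particular,
$$
W(\alpha,\beta,0)\sim ab+\frac{b^2}2,\qquad
W(\alpha,\alpha,0)\sim\frac32\log^2\frac1\alpha .
$$

The efficiency theory of sequential design, from Chernoff \cite{Ch}
and Kiefer and Sacks \cite{KS} to Lalley and Lorden \cite{LL}, keeps
the model fixed while the errors tend to zero. The non-asymptotic
bounds of Jirou\v sek \cite{Ji} and of Naghshvar and Javidi \cite{NJ}
are expressed through characteristics of the model. Exact solutions of
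weighted problems are studied in \cite{LLWL} and \cite{CM}. We know
of no earlier bound for $N_1(\delta)/N_1^*$ that is uniform over
models.

In Section \ref{s2}, we collect the facts we need about the minimal
Lagrangian risk.

In Section \ref{s3}, we bound the slope of this risk in terms of
$N_1^*$.

In Section \ref{s4}, we deduce the upper bound for $N_1(\delta)$.

In Section \ref{s5}, we show how to build a model around a given
concave function, and in Section \ref{s6} we obtain in this way models
whose optimal procedures are all slow under $H_1$.

In Section \ref{s7}, the two bounds are put together.

\section{\normalsize Lagrange Multipliers and the Minimal Risk}\label{s2}

The arguments of this section are the classical ones of dynamic
programming (see \cite{ABG}, \cite{Nov}). We give them in a form that
does not require any minimum over the controls to be attained.

For $\lambda_0,\lambda_1\ge0$ and $z>0$, let
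$$
L(z;\delta)=N_0(\delta)+\lambda_0\alpha(\delta)
+z\big(wN_1(\delta)+\lambda_1\beta(\delta)\big),\qquad
\rho(z)=\inf_\delta L(z;\delta).
$$
The function $\rho$ is concave and non-decreasing, and
$0\le\rho(z)\le\min\{\lambda_0,\lambda_1z\}$. We write $\rho'$ for its
left derivative. A change of measure gives
$N_1(\delta)=E_0\sum_{n<\tau}Z_n$ and, if $P_0(\tau<\infty)=1$,
\begin{equation}\label{Lrep}
L(z;\delta)=E_0\Big[\sum_{n<\tau}(1+wzZ_n)+\lambda_0d
+\lambda_1zZ_\tau(1-d)\Big].
\end{equation}
Here and below, sums over time start at $n=0$.

\begin{Lemma}\label{mult}
If $\delta$ is $w$-optimal, then $\alpha(\delta)=\alpha$,
$\beta(\delta)=\beta$, and $L(1;\delta)=\rho(1)$ for some
$\lambda_0,\lambda_1>0$.
\end{Lemma}

\begin{proof}
Let $V(\alpha',\beta')$ be the infimum of (\ref{crit}) over
$\Delta(\alpha',\beta')$. It is non-increasing, and it is convex on
$[0,1]^2$ because procedures can be mixed. It is finite on $(0,1)^2$
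because an informative control can be used a large fixed number of
times. So it has a subgradient $(-\lambda_0,-\lambda_1)$ at
$(\alpha,\beta)$, with $\lambda_i\ge0$. For every procedure $\delta'$,
$$
L(1;\delta')\ge V(\alpha,\beta)+\lambda_0\alpha+\lambda_1\beta
\ge L(1;\delta).
$$
Since $\alpha+\beta<1$, we have $N_0(\delta)>0$. Taking for $\delta'$
the two immediate decisions gives $\lambda_0,\lambda_1>0$. Taking
$\delta'=\delta$ then shows that both error constraints hold with
equality.
\end{proof}

Until the end of Section \ref{s4}, $\delta$ is a $w$-optimal procedure
and $\lambda_0,\lambda_1$ are these multipliers. For a stopping time
$\sigma\le\tau$, let $\delta^\sigma$ denote the procedure that $\delta$
follows after time $\sigma$, given the history up to that time.

\begin{Lemma}\label{dp}
\begin{enumerate}
\item[(i)] $\rho(z)-E_0\rho(z\Lambda_x)\le1+wz$ for all $x$ and $z$.
\item[(ii)] For every stopping time $\sigma\le\tau$,
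\begin{equation}\label{mart}
E_0\Big[\sum_{n<\sigma}(1+wZ_n)+\rho(Z_\sigma)\Big]=\rho(1),
\end{equation}
and, $P_0$-almost surely,
\begin{equation}\label{tang}
wN_1(\delta^\sigma)+\lambda_1\beta(\delta^\sigma)\le\rho'(Z_\sigma).
\end{equation}
\item[(iii)] $\rho(z)=\lambda_1z$ for $z\le\beta$, and
$\rho(z)=\lambda_0$ for $z\ge1/\alpha$.
\item[(iv)] $Z_n\le1/\alpha$ almost surely on $\{\tau>n\}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The function $\rho$ is the infimum of countably many of the affine
functions $L(\cdot;\delta')$. Hence nearly minimizing procedures can
be selected measurably in $z$. To get (i), take one observation with
control $x$ and continue with a procedure nearly minimizing
$L(z\Lambda_x;\cdot)$.

By (\ref{Lrep}),
$$
\rho(1)=L(1;\delta)
=E_0\Big[\sum_{n<\sigma}(1+wZ_n)+L(Z_\sigma;\delta^\sigma)\Big].
$$
Replacing $\delta^\sigma$ by a nearly minimizing procedure cannot
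decrease this value. Therefore, almost surely,
\begin{equation}\label{cont}
L(Z_\sigma;\delta^\sigma)=\rho(Z_\sigma),
\end{equation}
which gives (\ref{mart}). The affine function $L(\cdot;\delta^\sigma)$
lies above $\rho$ and touches it at $Z_\sigma$, which gives
(\ref{tang}).

Apply (\ref{cont}) with $\sigma=\tau$. On $\{d=0\}$ we have
$\rho(Z_\tau)=\lambda_1Z_\tau$, and $E_0[Z_\tau;d=0]=\beta$. So
$\rho(z)=\lambda_1z$ at some $z\ge\beta$, and by concavity at all
smaller $z$. On $\{d=1\}$ we have $\rho(Z_\tau)=\lambda_0$, while
$P_0(d=1)=\alpha$ and $E_0Z_\tau\le1$. So $\rho(z)=\lambda_0$ at some
$z\le1/\alpha$, and by monotonicity at all larger $z$. This proves
(iii).

Finally, let $\tau\ge n$ and $Z_n>1/\alpha$. Then $\beta(\delta^n)=0$
by (\ref{tang}) and (iii). Mutual absolute continuity and
$P_0(\tau<\infty)=1$ give $\alpha(\delta^n)=1$. Now (\ref{cont})
implies $N_0(\delta^n)+\lambda_0\le\lambda_0$, so $\tau=n$.
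\end{proof}

\begin{Remark}
The procedures of \cite[Theorem 7.1]{Nov} minimize $L(1;\cdot)$, with
$w=0$, among those taking at least one observation. Unless an
immediate decision has a smaller value of $L(1;\cdot)$, a degenerate
case discussed in \cite[Remark 5.6]{Nov}, they are $0$-optimal in our
sense for their own error probabilities.
\end{Remark}

\section{\normalsize Growth of the Minimal Risk}\label{s3}

We show next that a procedure which is fast under $H_1$ limits the
growth of $\rho$, even when $w=0$. Let
\begin{equation}\label{C}
C=\frac{(1+w)\,N_1^*}{(1-\sqrt\alpha)(1-\sqrt\alpha-\beta)}.
\end{equation}

\begin{Theorem}\label{slope}
For all $z>0$,
\begin{equation}\label{sl1}
\rho'(z)\le C\,(1/z+3w),
\end{equation}
and for all $z\ge1$,
\begin{equation}\label{sl2}
\rho(z)\le\bar\rho(z):=C\,(1+a+\log z+3wz).
\end{equation}
\end{Theorem}

\begin{proof}
By Lemma \ref{dp}(iii), the usual integral representation of a concave
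function takes the form
$$
\rho(z)=\int\min\{z,s\}\,m(ds),\qquad \rho'(z)=m([z,\infty)),
$$
with a finite measure $m$ on $[\beta,1/\alpha]$. Put
$$
D_x(z,s)=\min\{z,s\}-E_0\min\{z\Lambda_x,s\}.
$$
Jensen's inequality gives $D_x\ge0$, and Lemma \ref{dp}(i) gives
$\int D_x(z,s)\,m(ds)\le1+wz$.

Fix $t>0$ and let $I=[t,t/\sqrt\alpha)$. We claim that
\begin{equation}\label{local}
\int_ID_x(z,s)\,m(ds)\le z\,(1/t+w)\quad\mbox{for all } z>0.
\end{equation}
For $z\ge t$ this holds because $1+wz\le z(1/t+w)$. For $z\le t\le s$,
the ratio $D_x(z,s)/z=1-E_0\min\{\Lambda_x,s/z\}$ is non-decreasing in
$z$, so the case $z<t$ follows from the case $z=t$.

Take any $\delta'\in\Delta(\alpha,\beta)$ with $N_1(\delta')<\infty$.
In this paragraph, $\tau$, $d$, $X_k$ and $Z_k$ refer to $\delta'$.
For $s\in I$, telescoping gives
$$
t-E_0\min\{tZ_{\tau\wedge n},s\}
=E_0\sum_{k<\tau\wedge n}D_{X_{k+1}}(tZ_k,s).
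$$
With $R_n=\{\tau\le n,\,d=1\}$, we have
$$
E_0\min\{tZ_{\tau\wedge n},s\}\le tP_1(R_n^c)+sP_0(R_n)
\le t\big(P_1(R_n^c)+\sqrt\alpha\big),
$$
and $P_1(R_n^c)\to\beta(\delta')\le\beta$. Integrating over $I$, using
(\ref{local}) and letting $n\to\infty$, we obtain
$$
(1-\sqrt\alpha-\beta)\,m(I)\le(1/t+w)\,N_1(\delta').
$$
The same inequality therefore holds with $N_1^*$ in place of
$N_1(\delta')$.

Now sum it over those $t=z\alpha^{-j/2}$, $j=0,1,\dots$, that do not
exceed $1/\alpha$. At most three of them lie in $[1,1/\alpha]$, and the
others satisfy $1/t+w\le(1+w)/t$. Hence
$$
(1-\sqrt\alpha-\beta)\,\rho'(z)\le
N_1^*\Big(\frac{1+w}{(1-\sqrt\alpha)z}+3w\Big),
$$
which implies (\ref{sl1}). In particular,
$\rho(\beta)=\beta\rho'(\beta)\le C(1+3w\beta)$. Integrating
(\ref{sl1}) from $\beta$ to $z$ gives (\ref{sl2}).
\end{proof}

\section{\normalsize Average Sample Number under the Alternative}\label{s4}

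\begin{Theorem}\label{upper}
In any model, for $0<\alpha,\beta\le1/3$ and $w\ge0$, every
$w$-optimal procedure $\delta$ satisfies
\begin{equation}\label{up}
\frac{N_1(\delta)}{N_1^*}\le
\frac{(1+w)\big((1+1/a)\Phi+6\big)}
{(1-\sqrt\alpha)(1-\sqrt\alpha-\beta)}.
\end{equation}
\end{Theorem}

\begin{proof}
If $wa\ge1$, then (\ref{tang}) with $\sigma=0$ and (\ref{sl1}) give
$N_1(\delta)\le C(1/w+3)$, which suffices.

Let $wa<1$ and $t=e^c$, so that $1\le t\le1/\alpha$ and
$wt\le1/a\le1$. For $0<s\le t$, define
$$
\sigma_s=\tau\wedge\min\{n\ge0:Z_n>s\},\qquad \bar s=\max\{s,1\}.
$$
Let $\gamma=P_0(\sigma_t<\tau)$. Since $E_0Z_{\sigma_t}\le1$, we have
$\gamma\le1/t$. By (\ref{mart}),
$$
E_0(\sigma_t-\sigma_s)\le
E_0\big[\rho(Z_{\sigma_s})-\rho(Z_{\sigma_t});\ \sigma_s<\tau\big].
$$
On $\{\sigma_s<\tau\}$ we have $Z_{\sigma_s}\ge\bar s$, so concavity
gives $\rho(Z_{\sigma_s})\le Z_{\sigma_s}\rho(\bar s)/\bar s$. On the
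smaller event $\{\sigma_t<\tau\}$ we have
$\rho(Z_{\sigma_t})\ge\rho(\bar s)$. Consequently,
\begin{equation}\label{level}
E_0(\sigma_t-\sigma_s)\le\rho(\bar s)\Big(\frac1{\bar s}-\gamma\Big)
\le\frac{\bar\rho(\bar s)}{\bar s}-Ca\gamma .
\end{equation}
The last step uses $1/\bar s\ge\gamma$, (\ref{sl2}) and
$\bar\rho(\bar s)\ge Ca$.

If $n<\sigma_t$, then $Z_n\le t$, and $Z_n>s$ is possible only for
$n\ge\sigma_s$. So (\ref{level}) yields
\begin{align}
E_0\sum_{n<\sigma_t}Z_n
&=\int_0^tE_0\,\#\{n<\sigma_t:Z_n>s\}\,ds\nonumber\\
&\le\bar\rho(1)+\int_1^t\frac{\bar\rho(s)}s\,ds-Cat\gamma\nonumber\\
&=C\big[(1+a)(1+c)+c^2/2+3wt-at\gamma\big].\label{early}
\end{align}

The remaining part of $N_1(\delta)$ is
$E_0[Z_{\sigma_t}N_1(\delta^{\sigma_t});\sigma_t<\tau]$. If $c=b$, it
vanishes by Lemma \ref{dp}(iv). If $c<b$, then $w>0$ and $at=1/w$. By
(\ref{tang}) and (\ref{sl1}), the remaining part is then at most
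$$
\frac1wE_0\big[Z_{\sigma_t}\rho'(Z_{\sigma_t});\ \sigma_t<\tau\big]
\le C\,(at\gamma+3).
$$
When this is added to (\ref{early}), the terms containing $\gamma$
cancel. In both cases,
$$
N_1(\delta)\le C\big[(1+a)(1+c)+c^2/2+6\big]
\le C\big[(1+1/a)\Phi+6\big].\qedhere
$$
\end{proof}

\begin{Remark}
In particular, at positive error levels a $0$-optimal procedure cannot
continue indefinitely under $H_1$. Absolute continuity is needed for
this. Take a single control with $P_0(Y=1)=P_0(Y=0)=1/2$ and
$P_1(Y=0)=1$. A procedure in $\Delta(\alpha,\beta)$ with $N_0<\infty$
must see $Y=1$ with $P_0$-probability at least $1-\alpha-\beta$, so
$N_0\ge2(1-\alpha-\beta)$ by Wald's identity. This bound is attained by
rejecting at once with probability $\alpha$, accepting at once with
probability $\beta$, and otherwise waiting for $Y=1$ and then
accepting. For this procedure, $N_1=\infty$.
\end{Remark}

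\section{\normalsize Models Built from a Concave Function}\label{s5}

For the lower bounds, we choose a concave function first and then
adjust the controls to it.

Let $0<u<1<v$, $0<p<1$ and $\theta=(v-1)/(v-u)$. Under the control
$(u,v,p)$, the observation takes three values, with probabilities
$$
\big(p\theta,\ 1-p,\ p(1-\theta)\big)\ \mbox{under } H_0,\qquad
\big(pu\theta,\ 1-p,\ pv(1-\theta)\big)\ \mbox{under } H_1.
$$
The likelihood ratio is thus multiplied by $u$, $1$ or $v$. Under
either hypothesis, it takes on average $1/p$ observations for it to
move. Note that $\theta\ge1-1/v$.

Let $q=e^\eta>1$ and $\kappa=1-1/q$, so that $\kappa\le\eta$. Let
$\mu_l>0$ for the integers $l_-\le l\le l_+$, and $\mu_l=0$ for all
other $l$. Define
$$
\varphi(z)=\sum_l\mu_l\min\{zq^{-l},1\},\qquad
g_k=\kappa\sum_{l\ge k}\mu_lq^{k-l},\qquad
g=\max_{l_-\le k\le l_+}g_k .
$$
With a pair $(u,v)$ we associate the function
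$$
G(z)=\varphi(z)-\theta\varphi(uz)-(1-\theta)\varphi(vz)
=\sum_l\mu_lK(q^l/z),
$$
where
$$
K(s)=\begin{cases}
\theta(1-u/s),&u\le s\le1,\\
(1-\theta)(v/s-1),&1\le s\le v,\\
0,&\mbox{otherwise}.
\end{cases}
$$
Since $(1-\theta)(v-1)=\theta(1-u)$, we have
\begin{equation}\label{K}
0\le K(s)\le\theta(1-u)\min\{1,1/s\}.
\end{equation}
In particular,
\begin{equation}\label{Gg}
G(q^k)\le g_k\quad\mbox{if } u=1/q.
\end{equation}

Let $M$ be the maximum of $G(q^k)/(1+wq^k)$ over $l_-\le k\le l_+$.
Any $k$ attaining it will be called a {\em peak} of the pair. The
function $\varphi$ is affine on $(0,q^{l_-}]$ and on each interval
$[q^k,q^{k+1}]$, so $G$ is convex on these intervals. Moreover,
$G(0+)=0$, and $G$ is non-increasing on $[q^{l_+},\infty)$. It follows
that
\begin{equation}\label{GM}
G(z)\le M(1+wz)\quad\mbox{for all } z>0.
\end{equation}

Given a finite list of pairs, we form a model as follows. Each pair
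becomes a control with $p=1/(TM)$, where $M$ is the maximum belonging
to that pair. We add one {\em spare} control, with
$$
u=1/q,\qquad v=1/(\alpha\beta),\qquad p=1/(qTg).
$$
The constant $T$ is taken so large that every $p$ is less than $1$.
By (\ref{Gg}) and (\ref{GM}), every control satisfies
\begin{equation}\label{feas}
pTG(z)\le1+wz\quad\mbox{for all } z>0,
\end{equation}
and the inequality is always strict for the spare control. For a
listed pair and $l_-\le k\le l_+$, equality holds at $z=q^k$ exactly
when $k$ is a peak.

Call a procedure {\em tight} if (\ref{crit}) is finite, its error
probabilities equal $\alpha$ and $\beta$, and almost surely
\begin{itemize}
\item it uses a control only at values $z$ of the likelihood ratio for
which (\ref{feas}) is an equality;
\item it accepts $H_0$ only if $Z_\tau\le q^{l_-}$, and rejects $H_0$
only if $Z_\tau\ge q^{l_+}$.
\end{itemize}

\begin{Lemma}\label{verif}
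In this model,
\begin{equation}\label{fast}
N_1^*\le qTg/\kappa .
\end{equation}
If a tight procedure exists, then the $w$-optimal procedures are
exactly the tight ones, and each of them satisfies
\begin{equation}\label{env}
wN_1(\delta)\ge
T\Big(\sum_{l\ge1}\mu_lq^{-l}-\beta\sum_l\mu_lq^{-l}\Big).
\end{equation}
\end{Lemma}

\begin{proof}
Use only the spare control. Accept $H_0$ as soon as $Z_n\le\beta$, and
reject it as soon as the factor $v$ occurs. At rejection,
$Z_\tau>1/\alpha$, so this procedure belongs to
$\Delta(\alpha,\beta)$. Under $H_1$, each observation produces the
factor $v$ with probability $p(1-\theta/q)\ge p\kappa$. This proves
(\ref{fast}).

Put $\lambda_0=T\sum_l\mu_l$ and $\lambda_1=T\sum_l\mu_lq^{-l}$. Then
$T\varphi(z)\le\lambda_0$, with equality exactly for $z\ge q^{l_+}$,
and $T\varphi(z)\le\lambda_1z$, with equality exactly for
$z\le q^{l_-}$. Let $\delta$ be a procedure for which (\ref{crit}) is
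finite. Using (\ref{Lrep}) and telescoping the bounded sequence
$\varphi(zZ_n)$, we get
\begin{align*}
L(z;\delta)-T\varphi(z)
={}&E_0\sum_{n<\tau}\big[1+wzZ_n-pTG(zZ_n)\big]\\
&+E_0\big[\lambda_0d+\lambda_1zZ_\tau(1-d)-T\varphi(zZ_\tau)\big],
\end{align*}
where $p$ and $G$ belong to the control $X_{n+1}$. All the brackets
are non-negative. Taking $z=1$, we see that on $\Delta(\alpha,\beta)$
$$
N_0(\delta)+wN_1(\delta)\ge T\varphi(1)-\lambda_0\alpha-\lambda_1\beta,
$$
with equality if and only if $\delta$ is tight.

For a tight $\delta$, the affine function $L(\cdot;\delta)$ lies above
$T\varphi$ and touches it at $z=1$. Its slope
$wN_1(\delta)+\lambda_1\beta$ is therefore at least the right
derivative of $T\varphi$ at $1$. This is (\ref{env}).
\end{proof}

\section{\normalsize Slow Optimal Procedures}\label{s6}

Call a model {\em finite} if it has finitely many controls and the
observation takes three values, all with positive probabilities. For a
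finite model possessing a $w$-optimal procedure, consider the infimum
of $N_1(\delta)/N_1^*$ over all its $w$-optimal procedures. Let
$\underline W(\alpha,\beta,w)$ be the supremum of this quantity over
such models. Clearly, $\underline W\le W$.

In this section, $(\alpha,\beta,w)$ runs through a sequence tending to
$(0,0,0)$, with $w=0$ allowed. Limits and the word ``eventually''
refer to this sequence. An integer $J\ge2$ is held fixed, and is sent
to infinity at the end of each proof. We write
$$
A=\frac\beta{1-\alpha},\qquad B=\frac{1-\beta}\alpha,\qquad
\ell(\eta)=\Big(\frac{(1-\eta)(1-e^{-\eta})}{\eta e^\eta}\Big)^2,
$$
and note that $\ell(\eta)\to1$ as $\eta\to0$.

In the first construction, every move either raises the likelihood
ratio or brings it straight down to $A$. The higher the likelihood
ratio is, the rarer the moves are.

\begin{Theorem}\label{ex1}
If $c\to\infty$, then $\liminf\underline W/\Phi\ge1$.
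\end{Theorem}

\begin{proof}
Let $h=\lceil J\log(1/A)\rceil$ and $\eta=\log(1/A)/h$. Then
$\eta\to1/J$ and $A=q^{-h}$. Put
$$
l_-=1-h,\qquad l_+=\max\{l:q^l<B\},\qquad
r=\lfloor(1-\eta)c/\eta\rfloor .
$$
Since $c\le b$ and $c\to\infty$, eventually $l_-<0<r<l_+$. We use the
pairs
$$
(u_k,v_k)=(Aq^{-k},q)\quad(0\le k<r),\qquad
(u_r,v_r)=(Aq^{-r},Bq^{-r}),
$$
and mark the quantities belonging to them with the index $k$. We have
$\theta_k\ge\kappa$ and
$$
G_k(q^i)=\sum_j\mu_{i+j}K_k(q^j).
$$
Here $K_k(q^j)>0$ only if $l_-\le k+j\le l_+$, and the non-zero
coefficient with the least $j$ is $K_k(q^{l_--k})=\theta_k\kappa$. Let
$S_k=\sum_jK_k(q^j)$. By (\ref{K}), the formula for $K$ on $[u,1]$ and
the inequality $\sum_{j\ge1}q^{-j}\le1/\eta$,
\begin{equation}\label{S}
\theta_k(h+k-1/\eta)\le S_k\le\theta_k(h+k+1/\eta).
\end{equation}

We now choose the $\mu_l$ so that $k$ is the only peak of the $k$-th
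pair. Since $wa\le e^{-c}$, $h\eta\le a$ and $a\ge1$,
\begin{equation}\label{small}
wq^r(h+r+1/\eta)\le e^{-\eta c}(c+2)/\eta\to0.
\end{equation}
Hence eventually $wq^kS_k\le\theta_k\kappa$ for all $k\le r$.

Suppose first that $\mu_l=1$ for all $l_-\le l\le l_+$. Then
$G_k(q^k)=S_k$, while for $i<k$ the term with the least $j$ is lost.
So for $l_-\le i<k$,
$$
G_k(q^i)\le S_k-\theta_k\kappa<\frac{S_k}{1+wq^k}
=\frac{G_k(q^k)}{1+wq^k}.
$$
The finitely many strict inequalities between the extreme members
survive a small change of the $\mu_l$. We may thus keep them while
taking
$$
1\ge\mu_{l_-}>\mu_{l_-+1}>\dots>\mu_{l_+}\ge1/q .
$$
For $i>k$ we then have $\mu_{i+j}<\mu_{k+j}$ whenever $K_k(q^j)>0$, so
$G_k(q^i)<G_k(q^k)$. Thus $k$ is the only peak of the $k$-th pair.
Note also that $g\le1$.

Let $\delta$ use the $k$-th control while the likelihood ratio equals
$q^k$, accept $H_0$ at $A$ and reject it at $B$. This is a finite
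absorbing Markov chain under either hypothesis. Its error
probabilities satisfy
$$
\beta(\delta)=A(1-\alpha(\delta)),\qquad
1-\beta(\delta)=B\alpha(\delta),
$$
so they equal $\alpha$ and $\beta$. Hence $\delta$ is tight. At $q^k$,
$0\le k\le r$, a tight procedure can neither stop nor use another
control. By Lemma \ref{verif}, $\delta$ is the only $w$-optimal
procedure, up to null sets.

Under $H_1$, the procedure visits each $q^k$, $0\le k\le r$, with
probability at least $1-\beta$. It then stays there for a mean time
$TM_k$, and by (\ref{S})
$$
M_k\ge\frac{\kappa(h+k-1/\eta)}{q(1+wq^r)}.
$$
Using (\ref{fast}), (\ref{small}), $h\sim a/\eta$ and
$r\sim(1-\eta)c/\eta$, we obtain
$$
\frac{N_1(\delta)}{N_1^*}
\ge(1-o(1))\frac{\kappa^2}{q^2}\sum_{k=0}^r(h+k-1/\eta)
\ge(1-o(1))\,\ell(1/J)\Big(ac+\frac{c^2}2\Big).
$$
Since $\Phi\sim ac+c^2/2$, it remains to let $J\to\infty$.
\end{proof}

\begin{Remark}
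When all the $\mu_l$ are equal, $\varphi$ interpolates an affine
function of $\log z$. For $w=0$, all the listed controls then have the
same Kullback--Leibler information per observation under $H_0$, and by
Wald's identity $N_0$ depends only on the law of $Z_\tau$. Sampling
costs with this property are familiar in information economics; see
\cite{MS}. The perturbation of the $\mu_l$ breaks the resulting ties
in favour of a procedure that is slow under $H_1$.
\end{Remark}

In the second construction, the likelihood ratio climbs to a moderate
level, at which two controls alternate. This pattern is borrowed from
the ``opposite-biased learning'' of Che and Mierendorff \cite{CM}, who
consider conclusive Poisson signals in continuous time.

\begin{Theorem}\label{ex2}
If $c\to c_0<\infty$, then $\liminf\underline W/\Phi\ge1$.
\end{Theorem}

\begin{proof}
Eventually $c<b$, so that $w>0$ and $e^{-c}=\min\{1,wa\}$. By
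(\ref{Phi}),
\begin{equation}\label{wPhi}
w\Phi\to(1+c_0)e^{-c_0}.
\end{equation}
Let $\eta=1/J$ and $h=\lfloor(1-\eta)\min\{a,1/w\}/\eta\rfloor$. Then
$$
\beta q^h\le\beta^\eta\to0,\qquad
hw\to\omega:=(1-\eta)e^{-c_0}/\eta .
$$
Let $r$ be the least integer for which $g^*:=\omega\kappa^2Jq^r$
exceeds $1$. Since
$\omega\kappa^2J\le(1-\eta)e^{-c_0}<e^{-c_0}/q$, we have
$$
r\ge2,\qquad r\eta\ge c_0,\qquad 1<g^*\le q .
$$
Put $l_-=1-h$ and $l_+=r+J-1$. The numbers $r$ and $l_+$ do not change
along the sequence.

We use two pairs, $(u,q)$ and $(1/q,Bq^{-r})$, and $\theta$ will refer
to the first. Let $\delta$ use the first pair at $1,q,\dots,q^{r-1}$
and the second at $q^r$. It accepts $H_0$ when the factor $u$ occurs,
and rejects $H_0$ on reaching $B$. This is again a finite absorbing
chain, and its error probabilities do not depend on the parameters
$p$. In fact,
$$
\beta(\delta)=1-E(1-u\theta)^{r+\nu},
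$$
where the geometric variable $\nu\ge0$ counts the downward moves of
the second pair, under $H_1$, before its first upward move. The law of
$\nu$ does not depend on $u$. Thus $\beta(\delta)$ is continuous in
$u$, tends to $0$ as $u\to0$, and is at least $u\kappa$. So eventually
we can choose $u\le\beta/\kappa$ with $\beta(\delta)=\beta$. Then
$\alpha(\delta)=(1-\beta)/B=\alpha$.

Let $\mu_l=1$ for $l_-\le l\le0$. Define $H$ and then
$\mu_1,\dots,\mu_{l_+}$ successively by
\begin{equation}\label{rec}
\sum_{l\le k}\mu_l(1-uq^{k-l})=H(1+wq^k),\qquad k=0,1,\dots,l_+ .
\end{equation}
The equation for $k=0$ reads $H(1+w)=h-\xi$, where
$\xi=u\sum_{j=0}^{h-1}q^j\to0$. Hence $Hw\to\omega$. Subtracting
consecutive equations gives
\begin{equation}\label{rec2}
(1-u)\mu_kq^{-k}=\kappa\Big(Hw+u\sum_{l<k}\mu_lq^{-l}\Big).
\end{equation}
By induction, $\mu_k>0$ and
\begin{equation}\label{mulim}
\mu_kq^{-k}\to\kappa\omega,\qquad 1\le k\le l_+ .
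\end{equation}

Consider the first pair. Eventually $uq^{l_+}\le q^{l_-}$, and then
(\ref{rec}) says that $G(q^k)=\theta H(1+wq^k)$ for $0\le k\le l_+$.
Eventually also $\xi+Hw\eta\le1$, because $\omega\eta<1$. For
$l_-\le k<0$, this gives
$$
H(1+wq^k)=h-\xi-Hw(1-q^k)\ge h-\xi-Hw\eta|k|\ge h-|k|\ge G(q^k)/\theta .
$$
So all of $0,1,\dots,l_+$ are peaks of the first pair.

Consider the second pair. Since $Bq^{-r}\to\infty$, its kernel
satisfies $K(q^j)\to\kappa q^{-j}$ for each $j\ge0$. By
(\ref{mulim}), for $1\le k\le l_+$ both $g_k$ and $G(q^k)/(1+wq^k)$
converge to
$$
\omega\kappa^2q^k(r+J-k).
$$
The function $j\mapsto je^{-j/J}$ has its only maximum at $j=J$. So
this limit is largest only at $k=r$, where it equals $g^*>1$. For
$l_-\le k\le0$, the relation $g_k=\kappa+(1-\kappa)g_{k+1}$ and
(\ref{Gg}) give $G(q^k)\le g_k\le\max\{1,g_1\}$. Since $r\ge2$, it
follows that eventually $r$ is a peak of the second pair, and that
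$g\to g^*$.

Eventually $B\ge q^{l_+}$ as well, so $\delta$ is tight. By Lemma
\ref{verif}, (\ref{mulim}) and $\beta q^h\to0$, every $w$-optimal
procedure $\delta'$ satisfies
$$
\frac{wN_1(\delta')}{N_1^*}
\ge\frac{\kappa\omega l_+-o(1)}{qg/\kappa}
\ge\frac{\kappa^2\omega l_+}{q^2}-o(1)
\ge\ell(1/J)\,(1+c_0)e^{-c_0}-o(1).
$$
The last step uses $\eta l_+\ge c_0+1-\eta\ge(1-\eta)(1+c_0)$. Compare
with (\ref{wPhi}) and let $J\to\infty$.
\end{proof}

The number of controls in the proof of Theorem \ref{ex1} is unbounded.
For $w=0$, the term $ab$ already appears with three controls.

\begin{Theorem}\label{ex3}
As $\alpha,\beta\to0$, there are finite models with three controls in
which $0$-optimal procedures exist and all of them satisfy
$N_1(\delta)\ge(1-o(1))\,ab\,N_1^*$.
\end{Theorem}

\begin{proof}
Let $l_+=\lceil J\log B\rceil-1$, and choose $\eta$ so that
$B=q^{l_++1}$. Then $\eta\to1/J$. Put
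$h=\lfloor(1-\eta)a/\eta\rfloor$ and $l_-=1-h$. We use two pairs,
$(u_1,q)$ and $(u_2,q)$, related by
$$
(1-u_1\theta_1)(1-u_2\theta_2)^{l_+}=1-\beta .
$$
Define the $\mu_l$ as in the preceding proof, by (\ref{rec}) with
$w=0$ and $u=u_2$.

Fix $\alpha$ and $\beta$ so small that $h\ge2$, $l_+\ge2$ and
$\beta q^h<\kappa$, and let $u_2\to0$. Then $u_1\le\beta/\kappa<q^{-h}$,
and $u_1$ tends to a positive limit $u_0$. By (\ref{rec2}), the
numbers $\mu_1,\dots,\mu_{l_+}$ are positive and tend to $0$, while
$H\to h$. Hence, for small $u_2$, we have $g\le1$ and $H\ge h-1$, and
$0,\dots,l_+$ are peaks of the second pair, with
$M_2=\theta_2H\ge\kappa(h-1)$. For the first pair,
$$
G_1(q^k)/\theta_1\to\sum_{l=l_-}^{\min\{k,0\}}(1-u_0q^{k-l})^+ .
$$
The limit is largest only at $k=0$. So $0$ is the only peak of the
first pair when $u_2$ is small. We fix such a $u_2$, with
$u_2q^{l_+}<q^{-h}$.

Use the first pair at $1$ and the second at $q,\dots,q^{l_+}$. Accept
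$H_0$ after any downward move, and reject it at $B$. This procedure is
tight, so Lemma \ref{verif} applies.

An arbitrary tight procedure must use the second pair at each of
$q,\dots,q^{l_+-1}$. A downward move from one of these points, or from
$1$, leads below $q^{-h}$. Both $G_1$ and $G_2$ vanish there, so the
procedure must accept $H_0$. Under $H_1$, it therefore visits each of
these points with probability at least $1-\beta$. By (\ref{fast}),
$$
\frac{N_1(\delta)}{N_1^*}\ge(1-\beta)\frac{\kappa^2}q(l_+-1)(h-1)
\ge(1-o(1))\,\ell(1/J)\,ab .
$$
It remains to let $J\to\infty$ sufficiently slowly.
\end{proof}

\section{\normalsize Application to the Worst-Case Problem}\label{s7}

The results of Sections \ref{s4} and \ref{s6} determine the worst case
asymptotically.

\begin{Theorem}\label{main}
Let $\alpha,\beta\to0$ and $w\to0$ in any manner, with $w=0$ allowed.
Then
$$
W(\alpha,\beta,w)\sim\underline W(\alpha,\beta,w)\sim\Phi .
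$$
In particular,
$$
W(\alpha,\beta,0)\sim
\log\frac1\alpha\,\log\frac1\beta+\frac12\log^2\frac1\alpha .
$$
\end{Theorem}

\begin{proof}
We have $\Phi\ge\min\{a,1/w\}\to\infty$, so Theorem \ref{upper} gives
$\limsup W/\Phi\le1$. Every sequence of parameters has a subsequence
along which $c$ converges in $[0,\infty]$. Theorems \ref{ex1} and
\ref{ex2} therefore give $\liminf\underline W/\Phi\ge1$.
\end{proof}

\begin{Corollary}\label{cor}
Along a sequence with $\alpha,\beta\to0$ and $0\le w\le1$, the ratio
$W(\alpha,\beta,w)$ is bounded if and only if $\liminf w>0$.
\end{Corollary}

\begin{proof}
If $\liminf w>0$, then eventually $\Phi=1/w$, and Theorem \ref{upper}
applies. Otherwise, apply Theorem \ref{main} to a subsequence with
$w\to0$.
\end{proof}

\begin{Remark}
Corollary \ref{cor} confirms, uniformly over models, the remedy
proposed in \cite{Nov}, provided that the weight is kept fixed. A
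weight that is only a power of the error probability changes the
constant but not the order. Indeed, if $\alpha=\beta\to0$ and
$w=\alpha^s$ with a fixed $0<s\le1$, then
$W\sim(s+s^2/2)\log^2(1/\alpha)$.
\end{Remark}

\begin{Remark}
The optimal procedure in the proof of Theorem \ref{ex1} is unique and
non-randomized, and it takes at least one observation. For $w=0$, it
is one of the procedures of \cite[Theorem 7.1]{Nov}, so no rule for
choosing among these procedures can improve the asymptotic bound.

Our models depend on $\alpha$, $\beta$ and $w$. We make no claim about
the growth of the ratio in a fixed model, and we have not determined
the sharp constant for $\alpha=\beta$ and $w=0$ when the number of
controls is bounded. For any fixed bound of at least three, Theorems
\ref{upper} and \ref{ex3} place the worst ratio between
$(1-o(1))\log^2(1/\alpha)$ and $(3/2+o(1))\log^2(1/\alpha)$.
\end{Remark}

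\end{document}
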